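\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The dual approach to non-negative super-resolution: sharp location bounds without a curvature condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The locations of $K$ non-negative point sources, observed through $M$ samples of a Gaussian convolution, can be read from the maximisers of a dual certificate. Known bounds on the effect of an error in the dual variable depend on the curvature of the certificate and are void when it vanishes. We prove a bound that holds for all certificates and all sample locations, with constants independent of both. Its H\"older exponent is $1/(2(M-K)+1)$. This exponent and the dependence on the distances between the sources are optimal for every source configuration. When the curvature $\kappa$ is positive, we also enlarge the radius of Lipschitz stability from order $\kappa^2$ to order $\kappa^{1+1/n}$, for any $n$, at the cost of a factor $n^2$ which we show to be necessary. The main tool is a zero-counting comparison between the certificate and a product of sines.
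\end{abstract}

\section{Problem setup}

Non-negative super-resolution asks for the positions and intensities of finitely many point sources, given samples of a blurred image. The signal is a measure on $I=[0,1]$,
\begin{equation*}
 x=\sum_{k=1}^K a_k\delta_{t_k},
\end{equation*}
with $a_k>0$ and distinct $t_k\in(0,1)$, and the blur is $\phi(t)=e^{-t^2/\sigma^2}$. For distinct sample locations $s_1,\dots,s_M\in\R$, put $\Phi(t)=[\phi(t-s_j)]_{j=1}^M$. The data are $\mathbf y=\sum_k a_k\Phi(t_k)$, and the recovery program is
\begin{equation*}
 \min_{\hat x\ge0}\ \hat x(I)\quad\text{subject to}\quad
 \int_I\Phi\,d\hat x=\mathbf y .
\end{equation*}
Programs of this kind were analysed in \cite{CF} for separated sources and in \cite{SRR} for positive sources without separation. With $q_\lambda(t)=\lambda^T\Phi(t)$, the dual program is
\begin{equation}
 \max_{\lambda\in\R^M}\ \mathbf y^T\lambda
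 \quad\text{subject to}\quad q_\lambda\le1\text{ on }I.
 \label{eq:dual}
\end{equation}
We call $q=q_{\lambda^*}$ a \emph{certificate} if
\begin{equation*}
 q\le1\text{ on }I,\qquad q(t_k)=1,\quad k=1,\dots,K,
\end{equation*}
and a \emph{strict} certificate if also $q<1$ on the rest of $I$. By weak duality, $\lambda^*$ then solves \eqref{eq:dual}. A numerical method returns only an approximation $\lambda$, so one needs to know how far the local maximisers of $q_\lambda$ are from the sources.

Chr\'etien, Thompson and Toader \cite[Theorem 1]{CTT}, \cite[Theorem 2]{CTT2} answered this in terms of the curvature
\begin{equation*}
 \kappa=\sigma^2|q''(t_k)|.
\end{equation*}
They bound the location error by $\|\lambda-\lambda^*\|_2$ times a constant whose leading term has order\footnote{The printed constant contains $\sqrt M/|q''|$, whereas the last step of the proof in \cite{CTT} yields $\sqrt M/(\sigma|q''|)$. We compare with the latter, which scales correctly in $\sigma$.} $\sigma\sqrt M/\kappa$, provided that
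\begin{equation}
 \|\lambda-\lambda^*\|_2\le
 \frac{\sqrt e\,\kappa^2}{4\sqrt2\,(2\sigma+c\|\lambda^*\|_2)M},
 \quad c\approx3.9.
 \label{eq:old}
\end{equation}
Flinth, de Gournay and Weiss \cite[Proposition 3.7]{FGW} give a Lipschitz bound for general kernels in any dimension, with $\sup\|\Phi'\|_2$ in the constant. It requires $q$ to be strongly concave near the sources, and the perturbation to be small enough to preserve this. Non-degeneracy also underlies the support recovery theory of \cite{DP}. It is established for the minimal norm certificate and certain sampling patterns in \cite{Duv}. However, \eqref{eq:dual} can have many solutions, and we will see that \emph{every} instance with $M\ge2K+3$ has a strict certificate with $\kappa=0$.

In this paper we remove the curvature condition and determine the worst-case location error. For $\kappa>0$, we also replace \eqref{eq:old} by a radius that is almost linear in $\kappa$.

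The underlying question is how flat a sum of $M$ Gaussians can be. Very flat mixtures are constructed in \cite{PW}. The approximation of Gaussian mixtures by finite ones is studied in \cite{WV}, using Gauss quadrature, and in \cite{MWY}, where two regimes like those of our Corollary~\ref{cor} appear. Those works concern positive weights, while we need a lower bound on a short interval, with signed weights and prescribed contact points. Counting zeros against an oscillating reference function is a classical idea of de la Vall\'ee Poussin. See \cite{Bra} for exponential sums and \cite{SGA} for a recent use with Gaussians.

\section{Bounds on the error as $\lambda$ is perturbed}

Fix a source $t_k$. A flat maximum may split under perturbation, so we follow the whole peak. Let $J_k(\lambda)$ be the connected component containing $t_k$ of
\begin{equation*}
 \{t\in I:\ q_\lambda(t)\ge q_\lambda(t_k)\}.
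\end{equation*}
By analyticity this set has finitely many components, so $J_k(\lambda)$ always contains a local maximiser of $q_\lambda$ on $I$. It contains every point reached by climbing $q_\lambda$ from $t_k$, including the maximiser followed in \cite{CTT}. Our upper bounds hold for all points of $J_k(\lambda)$.

The source configuration enters through
\begin{align*}
 d_l&=\min\Big\{\frac{|t_l-t_k|}{\sigma\sqrt M},1\Big\},\\
 \Omega_k(\rho)&=\rho^{2(M-K)+1}\prod_{l\ne k}\max\{\rho,d_l\}^2,
 \quad 0\le\rho\le1 .
\end{align*}

\begin{theorem}\label{thm:main}
\textbf{(Dependence of $t$ on $\lambda$ for any certificate)}
Let $q_{\lambda^*}$ be a certificate. Then $M\ge K$. For every $\lambda\in\R^M$ and $t\in J_k(\lambda)$, with $\eps=\|\lambda-\lambda^*\|_1$,
\begin{equation}
 \Omega_k\Big(\min\Big\{\frac{|t-t_k|}{\sigma\sqrt M},1\Big\}\Big)
 \le2\sqrt M\,64^M\eps .
 \label{eq:main}
\end{equation}
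Moreover, if $0<\eps<1$, then
\begin{equation}
 |t-t_k|\le\frac{\pi\sigma M}{\sqrt{\log(1/\eps)}} .
 \label{eq:log}
\end{equation}
\end{theorem}

Neither bound involves $\kappa$, the size of $\lambda^*$ or the sample locations. For one fixed certificate, some H\"older bound follows from Taylor's theorem, but its constant and range of validity depend on that certificate. In contrast, \eqref{eq:main} gives
\begin{equation*}
 |t-t_k|\le\sigma\sqrt M
 \left(\frac{2\sqrt M\,64^M\eps}{\prod_{l\ne k}d_l^2}\right)^{\frac1{2(M-K)+1}}
\end{equation*}
whenever the bracket is less than one. Since $\Omega_k(\rho)\ge\rho^{2M-1}$, it also gives a bound with exponent $1/(2M-1)$ that needs no separation. Bounds in the Euclidean norm follow from $\eps\le\sqrt M\|\lambda-\lambda^*\|_2$. The proof shows that $M$ may be replaced throughout Theorem~\ref{thm:main} by the number of positive entries of $\lambda^*$.

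Our second result makes use of curvature when there is some. Define
\begin{gather*}
 S=\sup_{t\in\R}\sum_{j=1}^M\phi(t-s_j),\qquad
 \Lambda=\sqrt S\,\|\lambda^*\|_2,\\
 D=\sigma\sup_{t\in\R}\|\Phi'(t)\|_2 .
\end{gather*}

\begin{theorem}\label{thm:lip}
\textbf{(Lipschitz dependence on a larger ball)}
Let $q_{\lambda^*}$ be a certificate with $\kappa>0$, and let $n\ge1$ be an integer. Every $t\in J_k(\lambda)$ satisfies
\begin{equation}
 |t-t_k|\le\frac{3n^2\sigma D}{\kappa}\,\|\lambda-\lambda^*\|_2,
 \label{eq:lip}
\end{equation}
provided that
\begin{equation}
 \|\lambda-\lambda^*\|_2<
 \frac{\kappa}{42\,n^{3/2}D}\Big(\frac\kappa\Lambda\Big)^{1/n}.
 \label{eq:radius}
\end{equation}
Furthermore, $D\le\sqrt{2S}$.
\end{theorem}

We always have $S\le M$, and $S\le3N$ if no interval of length $\sigma$ contains more than $N$ samples. Thus $n=1$ recovers \cite[Theorem 1]{CTT} up to absolute constants, with the sampling density in place of $M$. The gain comes from larger $n$. For $n=\lceil\log(e+\Lambda/\kappa)\rceil$ we have $(\kappa/\Lambda)^{1/n}\ge1/e$, so the radius is linear in $\kappa$ up to a logarithmic factor. On such a ball $q_\lambda$ need not be concave near $t_k$. Accordingly, and unlike \cite{FGW}, we do not assert that the nearby maximiser is unique or that there are no maximisers elsewhere.

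We now turn to sharpness. Say that $\lambda$ \emph{displaces $t_k$ by $\Delta$} if $q_\lambda'$ has no zero in $[t_k-\Delta,t_k+\Delta]$. If this interval lies in $I$, then every local maximiser of $q_\lambda$ on $I$ is at distance at least $\Delta$ from $t_k$.

\begin{theorem}\label{thm:sharp}
\textbf{(Sharpness of the bounds)}
Fix $\sigma$, any source locations, and $k$.
\begin{enumerate}
\item[(a)] For every $M>K$ there are $M$ samples and a strict certificate with the following property. For each $0<\Delta\le\sigma\sqrt{M-K}/4$, some $\lambda$ with
\begin{equation*}
 \|\lambda-\lambda^*\|_1\le e^{18M}\,\Omega_k\big(\Delta/(\sigma\sqrt M)\big)
\end{equation*}
displaces $t_k$ by $\Delta$.

\item[(b)] Let $K=1$ and $e^{-M/64}\le\eps\le c_0/M^2$, where $c_0\in(0,1/e]$ is a suitable absolute constant. There are $M$ samples, a strict certificate and a $\lambda$ with $\|\lambda-\lambda^*\|_1\le\eps$ that displaces $t_1$ by $\sigma M/(32\sqrt{\log(1/\eps)})$.

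\item[(c)] For \emph{any} $M\ge2K+3$ samples there are a strict certificate with $\kappa=0$ and a constant $c>0$ such that, for all small $\eps$, some $\lambda$ with $\|\lambda-\lambda^*\|_1=\eps$ displaces $t_k$ by $c\,\eps^{1/(M-2K-1)}$.

\item[(d)] Let $K=1$ and let $n\ge3$ be odd. There are $n+1$ samples, a bounded family of strict certificates with $\kappa\downarrow0$, and vectors $\lambda\ne\lambda^*$ with $\|\lambda-\lambda^*\|_2=O(\kappa^{1+1/(n-1)})$ that displace $t_1$ by
\begin{equation*}
 \frac{2n^2\sigma D}{5\kappa}\,\|\lambda-\lambda^*\|_2 .
\end{equation*}
\end{enumerate}
\end{theorem}

Part (a) matches \eqref{eq:main} up to a factor $C^M$ in $\eps$, with $C$ absolute. If $M\ge2K$, then $\Omega_k(c\rho)\le c^M\Omega_k(\rho)$ for $0<c\le1$. In the range of (a), the worst-case location error is then known up to an \emph{absolute} factor for each configuration. Part (c) shows that no choice of samples avoids an exponent of order $1/M$ when $M\gg K$. The perturbations in (d) satisfy \eqref{eq:radius} for small $\kappa$, so the factor $n^2$ in \eqref{eq:lip} is necessary.

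\begin{corollary}\label{cor}
\textbf{(Worst-case location error)}
Let $\mathcal E(M,\eps)$ be the supremum of $|t-t_k|/\sigma$ over all widths $\sigma$, signals, sets of $M$ samples, certificates, vectors $\lambda$ with $\|\lambda-\lambda^*\|_1\le\eps$, and $t\in J_k(\lambda)$. For $M\ge2$ and $0<\eps\le c_0/M^2$, up to absolute constants,
\begin{equation*}
 \mathcal E(M,\eps)\asymp
 \begin{cases}
 \sqrt M\,\eps^{1/(2M-1)},&\eps\le e^{-M/64},\\
 M/\sqrt{\log(1/\eps)},&\eps\ge e^{-M/64}.
 \end{cases}
\end{equation*}
\end{corollary}

\section{Proofs}

We work in the variable $u=\pm(t-t_k)/\sigma$, so that $\phi(u)=e^{-u^2}$. The sources become $u_1,\dots,u_K$, with $u_k=0$, and we keep the names $s_j$ and $I$ for the transformed samples and domain. Put $p=1-q$ and $L=\sqrt M$. The sources are interior minimisers of $p$, so $p(u_l)=p'(u_l)=0$, and $p''(0)=\kappa$.

For the upper bounds, choose the sign so that the given point of $J_k(\lambda)$ is $u=\delta\ge0$. We may assume $\delta>0$. Let $\psi=q_\lambda-q$. On $[0,\delta]$ we have $q\le1$ and $q_\lambda\ge q_\lambda(0)$, that is,
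\begin{equation}
 0\le p(u)\le\psi(u)-\psi(0),\qquad 0\le u\le\delta.
 \label{eq:basic}
\end{equation}
A large location error therefore forces the certificate to be nearly constant on a long interval.

\subsection{Proof of Theorem \ref{thm:main}}

Write $Gh(u)=\pi^{-1/2}\int_\R h(s)\phi(u-s)\,ds$. The operator $G$ multiplies $e^{\mathrm i\omega u}$ by $e^{-\omega^2/4}$. Zeros are always counted with multiplicity.

\begin{lemma}\label{lem:zeros}
\textbf{(Number of zeros)}
Let $h:\R\to\R$ be continuous with $\sup|h|<1$. For any $\lambda\in\R^M$, the function $f=1-Gh-q_\lambda$ is positive for large $|u|$ and has at most $2M$ real zeros.
\end{lemma}

\begin{IEEEproof}
The first claim holds because $|Gh|\le\sup|h|$ and $q_\lambda$ tends to zero at infinity. For the second, write
\begin{align*}
 e^{u^2}f(u)={}&\frac1{\sqrt\pi}\int_\R(1-h(s))e^{-s^2}e^{2us}\,ds\\
 &-\sum_j\lambda_je^{-s_j^2}e^{2us_j}.
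\end{align*}
Apply $\prod_{j:\lambda_j>0}(\partial_u-2s_j)^2$. This multiplies $e^{2us}$ by $\prod_{j:\lambda_j>0}(2s-2s_j)^2$. The terms with $\lambda_j>0$ disappear, the other terms of the sum make a non-negative contribution, and the integral stays positive. The result thus has no zeros. By Rolle's theorem, each factor $\partial_u-a=e^{au}\partial_ue^{-au}$ lowers the number of zeros by at most one, and there are at most $2M$ factors.
\end{IEEEproof}

Taking $h=0$ and $\lambda=\lambda^*$ gives $K\le M$. Set $m=M-K$. The next lemma is the key step.

\begin{lemma}\label{lem:flat}
\textbf{(Limit on the flatness of a certificate)}
Let $0<\delta\le L$ and $\rho=\delta/L$, and suppose that $p\ge0$ on $[0,\delta]$. Then
\begin{equation*}
 \max_{[0,\delta]}p\ge\tfrac12\,64^{-M}\rho\,\Omega_k(\rho).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: an oscillating polynomial.}
Let $W(u)=\prod_{l=1}^K|u-u_l|$. Among real monic polynomials of degree $m$, let $Q$ minimise $E=\max_{[0,\delta]}W|Q|$. There are points $v_0<\dots<v_m$ in $[0,\delta]$ at which $W|Q|=E$ and $Q$ alternates in sign. Indeed, otherwise some polynomial of degree less than $m$ has the sign of $Q$ on the set where $W|Q|=E$, and subtracting a small multiple of it lowers the maximum. Hence $Q=\prod_{i=1}^m(u-z_i)$ with $z_i\in(v_{i-1},v_i)$. Put $z_{m+l}=u_l$, so that $W|Q|=\prod_{i=1}^M|u-z_i|$.

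For real $z$, let $w=\max\{1,|2z/\delta-1|\}$, and note that $\delta w\ge\max\{\delta,|z|\}$. The classical formula for the potential of the arcsine law reads
\begin{multline*}
 \frac1\pi\int_0^\pi\log\Big|\frac\delta2(1+\cos\theta)-z\Big|\,d\theta\\
 =\log\Big(\frac\delta4\big(w+\sqrt{w^2-1}\big)\Big).
\end{multline*}
Summing over $z=z_i$ and bounding the mean by the maximum, we obtain
\begin{equation}
 E\ge\prod_{i=1}^M\frac{\max\{\delta,|z_i|\}}4 .
 \label{eq:E}
\end{equation}

\emph{Step 2: a comparison function.}
Let $L_i=\max\{L,|z_i|\}$ and $b_i=\pi/(4L_i)$, and define
\begin{equation*}
 F(u)=\frac12\prod_{i=1}^M\sin^2\big(b_i(u-z_i)\big).
\end{equation*}
Expanding the sines writes $F$ as a sum of $4^M$ exponentials, with coefficients of modulus $4^{-M}/2$ and frequencies $\omega=\sum_i(\pm b_i\pm b_i)$. Multiplying each term by $e^{\omega^2/4}$ gives a real function $h$ with $Gh=F$. We now use $e^{\omega^2/4}=\pi^{-1/2}\int e^{\omega s-s^2}ds$, the inequality $\cosh^2y\le e^{y^2}$, and $\sum_ib_i^2\le\pi^2/16$ to get
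\begin{align*}
 \sup|h|&\le\frac1{2\sqrt\pi}\int_\R e^{-s^2}\prod_{i=1}^M\cosh^2(b_is)\,ds\\
 &\le\tfrac12\big(1-\pi^2/16\big)^{-1/2}<1 .
\end{align*}
So Lemma~\ref{lem:zeros} applies to $p-F$.

On $[0,\delta]$ we have $b_i|u-z_i|\le\pi/2$, and therefore $|\sin(b_i(u-z_i))|\ge|u-z_i|/(2L_i)$. By \eqref{eq:E}, for $j=0,\dots,m$,
\begin{equation}
 F(v_j)\ge\frac12\prod_{i=1}^M\frac{\max\{\delta,|z_i|\}^2}{64L_i^2}
 =\frac{\rho\,\Omega_k(\rho)}{2\cdot64^{M}} .
 \label{eq:F}
\end{equation}
For the equality, observe that $\max\{\delta,|z_i|\}/L_i$ equals $\rho$ for the $m$ zeros of $Q$ and for $u_k=0$, and equals $\max\{\rho,d_l\}$ for each other source $u_l$.

\emph{Step 3: counting zeros.}
Suppose that $p(v_j)<F(v_j)$ for all $j$. Both $p$ and $F$ vanish at least twice at each source, so $g=(p-F)/W^2$ is real analytic on $\R$. By Lemma~\ref{lem:zeros}, it has at most $2M-2K=2m$ zeros and is positive for large $|u|$.

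We have $g(v_j)<0$ for all $j$. For $1\le i\le m$ we have $g(z_i)\ge0$, because $p/W^2\ge0$ on $[0,\delta]$ and $F/W^2$ vanishes at $z_i$. This remains true if $z_i$ coincides with a source. Thus $g$ has at least two zeros in each $(v_{i-1},v_i)$. It also has one to the left of $v_0$ and one to the right of $v_m$. This makes $2m+2$ zeros, a contradiction. Hence $p(v_j)\ge F(v_j)$ for some $j$, and \eqref{eq:F} proves the lemma.
\end{IEEEproof}

We can now prove the theorem. Since $0\le\phi\le1$ and $|\phi'|\le1$, inequality \eqref{eq:basic} gives
\begin{equation}
 0\le p(u)\le\eps\min\{u,1\},\qquad0\le u\le\delta.
 \label{eq:small}
\end{equation}
Let $\rho=\min\{\delta/L,1\}$. Lemma~\ref{lem:flat} on $[0,\rho L]$ yields $\frac1264^{-M}\rho\,\Omega_k(\rho)\le\eps\rho L$, which is \eqref{eq:main}.

For \eqref{eq:log}, let $\omega=2\pi M/\delta$ and suppose that $\eps<A<e^{-\omega^2/4}$ for some $A$. Then $F=A\cos\omega u$ equals $Gh$ with $\sup|h|<1$. By \eqref{eq:small}, $p-F$ alternates in sign at the points $j\delta/(2M)$, $j=0,\dots,2M$, and is negative at the first and the last. Being positive for large $|u|$, it has at least $2M+2$ zeros, contrary to Lemma~\ref{lem:zeros}. Hence $\eps\ge e^{-\pi^2M^2/\delta^2}$, which is \eqref{eq:log}.

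\subsection{Proof of Theorem \ref{thm:lip}}

We use two classical inequalities. The Hermite polynomials satisfy $|H_i(u)|\le(2^ii!)^{1/2}e^{u^2/2}$ on $\R$ \cite{Ind}. Markov's inequality \cite{BE} states that a polynomial $P$ of degree at most $n$ satisfies $\max|P'|\le(2n^2/b)\max|P|$ on an interval of length $b$.

The first gives $|\phi^{(i)}|^2\le2^ii!\,\phi$. Hence $D\le\sqrt{2S}$ and, by the Cauchy--Schwarz inequality,
\begin{equation}
 |p^{(i)}|\le\Lambda\,(2^ii!)^{1/2},\qquad i\ge1 .
 \label{eq:deriv}
\end{equation}
Put $\eta=D\|\lambda-\lambda^*\|_2$ and
\begin{equation*}
 \delta_n=\frac{\sqrt n}{14}\Big(\frac\kappa\Lambda\Big)^{1/n},
 \qquad b=\min\{\delta,\delta_n\}.
\end{equation*}
By \eqref{eq:basic}, $0\le p(u)/u\le\eta$ on $(0,b]$. Write the Taylor polynomial of $p$ of order $n+1$ at $0$ as $uP(u)$. Then $\deg P\le n$ and $P'(0)=\kappa/2$. By \eqref{eq:deriv}, on $(0,b]$,
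\begin{equation*}
 \Big|\frac{p(u)}u-P(u)\Big|\le\beta:=\gamma_n\Lambda b^{n+1},
 \quad\gamma_n^2=\frac{2^{n+2}}{(n+2)!}.
\end{equation*}
So $|P-\eta/2|\le\eta/2+\beta$ on $[0,b]$, and Markov's inequality gives
\begin{equation}
 \kappa b\le2n^2\eta+4n^2\beta .
 \label{eq:markov}
\end{equation}
Next, $12n^2\gamma_n(\sqrt n/14)^n\le1$ for all $n$. For $n=1,2$ the left side is less than $0.99$ and $0.41$ respectively. For $n\ge3$, the bound $(n+2)!\ge n^2(n/e)^n$ shows that it is at most $24n\,6^{-n}<1$. As $b\le\delta_n$, it follows that $4n^2\beta\le\kappa b/3$, and \eqref{eq:markov} becomes $b\le3n^2\eta/\kappa$. Condition \eqref{eq:radius} says exactly that $3n^2\eta/\kappa<\delta_n$. Therefore $b=\delta$, and \eqref{eq:lip} follows.

\subsection{Proof of Theorem \ref{thm:sharp}}

A Chebyshev space of dimension $N$ is a space of continuous functions whose non-zero members have at most $N-1$ distinct zeros. We use two standard facts \cite[Chapters I and II]{KS}.
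\begin{itemize}
\item For distinct real $\alpha_l$, a non-trivial combination of the $N=\sum_l\mu_l$ functions $s^ie^{\alpha_ls}$, $0\le i<\mu_l$, has at most $N-1$ real zeros, with multiplicity. The same then holds for $N$ distinct translates of $\phi$, so Hermite interpolation with $N$ conditions is uniquely solvable in their span.
\item For a Chebyshev space of dimension $2M$ on a compact interval, each interior point of the convex cone generated by the point evaluations is a positive combination of $M$ distinct point evaluations. This is the lower principal representation.
\end{itemize}

\emph{Part (a).}
Let $m=M-K\ge1$, $\mu_k=2m+2$, and $\mu_l=2$ for $l\ne k$. The functions $s^ie^{2u_ls}$, $0\le i<\mu_l$, span a Chebyshev space $U$ of dimension $2M$. The functional $f\mapsto\pi^{-1/2}\int_\R fe^{-s^2}ds$ is strictly positive on the non-zero $f\ge0$ in $U$. By the separation theorem, it is interior to the cone generated by the evaluations at points of $\R$. It is then interior to a simplex with vertices in this cone, and so to the cone of some compact interval. We obtain distinct $s_j$ and $w_j>0$ with
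\begin{equation*}
 \sum_{j=1}^Mw_jf(s_j)=\frac1{\sqrt\pi}\int_\R f(s)e^{-s^2}ds,
 \qquad f\in U .
\end{equation*}
For $K=1$ this is the Gauss--Hermite rule. Take these samples and $\lambda_j^*=w_je^{s_j^2}$. Then
\begin{equation}
 e^{u^2}p(u)=\frac1{\sqrt\pi}\int_\R e^{2us-s^2}ds-\sum_jw_je^{2us_j}
 \label{eq:quad}
\end{equation}
vanishes to order $\mu_l$ at $u_l$. By Lemma~\ref{lem:zeros} with $h=0$, these are all the real zeros of $p$ and the orders are exact. The orders are even and $p\to1$ at infinity, so $p>0$ away from the sources. Thus $q$ is a strict certificate.

Let $\delta=\Delta/\sigma\le\sqrt m/4$ and $\rho=\delta/L$. We first bound $p'$ on $[-\delta,\delta]$. As all $\lambda_j^*$ are positive, for complex $z$ we have $|q(z)|\le e^{(\operatorname{Im}z)^2}q(\operatorname{Re}z)$, so $|p(z)|\le2e^{|z|^2}$. Let
\begin{equation*}
 B(z)=\prod_{l:\,|u_l|<L}\Big(\frac{z-u_l}{2L}\Big)^{\mu_l}.
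\end{equation*}
Then $p/B$ is entire and $|B|\ge1$ on $|z|=3L$. By the maximum principle, $|p|\le2e^{9M}|B|$ inside this circle. For $|z|\le2\delta$ we have $|z-u_l|\le3\max\{\delta,|u_l|\}$, so $|B(z)|\le(3/2)^{2M}\rho\,\Omega_k(\rho)$. Cauchy's estimate on discs of radius $\delta$ now gives
\begin{equation}
 |p'(u)|\le2e^{10M}\Omega_k(\rho),\qquad|u|\le\delta .
 \label{eq:pprime}
\end{equation}

Next we find a sample to perturb. Put $A_i=\sum_jw_js_j^{2i}$. The Taylor series of \eqref{eq:quad} at $0$ starts with a positive multiple of $u^{2m+2}$. Hence $A_i$ equals $\Gamma(i+\frac12)/\sqrt\pi$ for $i\le m$ and is smaller than this for $i=m+1$. Consequently,
\begin{align*}
 &\sum_jw_js_j^{2m-2}\Big(s_j^2-\frac m4\Big)(4m-s_j^2)\\
 &\qquad=-A_{m+1}+\frac{17m}4A_m-m^2A_{m-1}\\
 &\qquad\ge A_{m-1}\Big(\frac{9m^2}4-\frac{17m}8+\frac14\Big)>0 .
\end{align*}
Some sample therefore satisfies $\sqrt m/2<|s_j|<2\sqrt m$. For $|u|\le\delta$ this gives $1/4<|u-s_j|<9\sqrt m/4$, and so $|\phi'(u-s_j)|>e^{-6M}/2$. Add $4e^{16M}\Omega_k(\rho)\le e^{18M}\Omega_k(\rho)$ to $\lambda_j^*$. By \eqref{eq:pprime}, the resulting $q_\lambda'$ has no zero in $[-\delta,\delta]$.

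\emph{Part (b).}
Let $A=\log(1/\eps)$, so that $1\le A\le M/64$. Put $\tau=1/(4\sqrt A)$ and $N=\lfloor(M-1)/2\rfloor\ge M/4$. Then $N\tau\ge1/\tau\ge4$. Take the samples $j\tau$, $|j|\le N$, with one extra sample of coefficient zero if $M$ is even, and let
\begin{equation*}
 f(u)=\frac\tau{\sqrt\pi}\sum_{|j|\le N}\phi(u-j\tau).
\end{equation*}
By Poisson summation, the same sum over all integers $j$ is
\begin{equation}
 1+2\sum_{i\ge1}e^{-\pi^2i^2/\tau^2}\cos(2\pi iu/\tau),
 \label{eq:poisson}
\end{equation}
which is maximal at $0$. For $0<|u|\le N\tau<s$,
\begin{equation*}
 \frac{\phi(u-s)+\phi(u+s)}{2\phi(s)}=e^{-u^2}\cosh(2us)>1,
\end{equation*}
because $y^{-2}\log\cosh y$ decreases for $y>0$ and $\log\cosh(2s^2)>s^2$. The omitted terms thus sum to more at $u$ than at $0$, and $f(u)<f(0)$. For $|u|\ge N\tau$, $f$ decreases in $|u|$. So $q=f/f(0)$ is a strict certificate, and its coefficients lie in $[0,1]$.

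Now let $|u|\le N\tau/2$. The non-constant part of \eqref{eq:poisson} and its first two derivatives are $O(e^{-1/\tau^2})$. The omitted terms and their first two derivatives contribute $O(\int_{N\tau/2}^\infty e^{-v^2/2}dv)=O(e^{-1/(8\tau^2)})$. Since $e^{-1/(8\tau^2)}=\eps^2$, there is an absolute constant $C_1\ge1$ with
\begin{equation*}
 |f-1|+|f'|+|f''|\le C_1\eps^2 .
\end{equation*}
Set $c_0=1/(4C_1)$ and $\lambda_j=\lambda_j^*(1+4C_1\eps^2s_j)$. Then $\|\lambda-\lambda^*\|_1\le4C_1M^2\eps^2\le\eps$. From $s\,\phi(u-s)=u\,\phi(u-s)+\phi'(u-s)/2$ we get
\begin{equation*}
 f(0)\,q_\lambda'=f'+4C_1\eps^2\,(f+uf'+f''/2).
\end{equation*}
The bracket is at least $1-C_1M\eps^2\ge1/2$. Hence $q_\lambda'>0$ for $|u|\le N\tau/2$, and $N\tau/2\ge M/(32\sqrt A)$.

\emph{Part (c).}
Let $r=\lfloor(M+1)/2\rfloor-K\ge2$. Prescribe a zero of order $2r$ at $u_k$ and of order two at each other source, in total $N=2r+2K-2\le M-1$ conditions. The span of the first $N+1$ translates contains a function $q_0$ such that $1-q_0$ has these zeros, and a function $g\ne0$ that has them too. The function $g$ has no further zeros, so we may take $g\ge0$, and $(1-q_0)/g$ is continuous on $I$. With $q=q_0-Tg$,
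\begin{equation*}
 1-q=g\,\big(T+(1-q_0)/g\big).
\end{equation*}
For large $T$, $q$ is therefore a strict certificate with $q'(u)=O(|u|^{2r-1})$, where $2r-1\ge\max\{3,M-2K-1\}$. Add $\eps$ to the coefficient of a sample $s_j\ne0$. Since $\phi'(-s_j)\ne0$, the added derivative exceeds $|q'|$ in modulus for $|u|\le c\,\eps^{1/(M-2K-1)}$, if $c$ and $\eps$ are small.

\emph{Part (d).}
Implied constants here may depend on $n$. Part (a) with $(n+1)/2$ samples gives a certificate $1-p_0$ with $p_0>0$ away from $0$ and $p_0(u)=\alpha u^{n+1}+O(|u|^{n+2})$, where $\alpha>0$. Add $(n+1)/2$ samples with coefficient zero close to $1/\sqrt2$, where $|\phi'|$ is maximal. Since $D^2\le(n+1)\max|\phi'|^2$, we can arrange that $\|\Phi'(0)\|_2>D/2$.

With $T_n$ the Chebyshev polynomial, define
\begin{equation*}
 P(v)=\gamma\int_0^v\big(1+T_n(2w-1)\big)\,dw,
\end{equation*}
where $\gamma>0$ makes the leading coefficient equal to $\alpha$. As $n$ is odd, $P>0$ away from $0$, $P'(0)=0$, $P''(0)=2\gamma n^2$, and $P'\le2\gamma$ on $[-1,1]$. In particular, $P(v)\ge\alpha'v^{n+1}$ on $\R$ for some $\alpha'>0$.

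For small $\delta>0$, choose $\lambda^*$ by Hermite interpolation so that $p$ and $\delta^{n+1}P(u/\delta)$ have the same Taylor coefficients of orders $0,\dots,n$ at $0$. These coefficients are $O(\delta)$, and those of $p_0$ vanish. So $\lambda^*$ is within $O(\delta)$ of the coefficient vector of $1-p_0$, and
\begin{align*}
 p(u)&=\delta^{n+1}P(u/\delta)+O\big((\delta+|u|)|u|^{n+1}\big),\\
 p'(u)&=\delta^{n}P'(u/\delta)+O\big((\delta+|u|)|u|^{n}\big).
\end{align*}
For small $\delta$, the first line shows that $p>0$ on a fixed punctured neighbourhood of $0$. On the rest of $I$, $p>0$ by uniform convergence to $p_0$. Hence $q$ is a strict certificate, with $\kappa=2\gamma n^2\delta^{n-1}$. Let
\begin{equation*}
 \lambda=\lambda^*+\frac{5\gamma\delta^n}{D}\,\frac{\Phi'(0)}{\|\Phi'(0)\|_2}.
\end{equation*}
On $[-\delta,\delta]$, for small $\delta$, we have $\psi'\ge\frac52\gamma\delta^n$ and $p'\le2\gamma\delta^n+O(\delta^{n+1})$, so $q_\lambda'=\psi'-p'>0$. Finally, $\delta=2n^2D\|\lambda-\lambda^*\|_2/(5\kappa)$ and $\|\lambda-\lambda^*\|_2=O(\kappa^{n/(n-1)})$.

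\subsection{Proof of Corollary \ref{cor}}

For the lower bounds take $K=1$, $t_1=1/2$, and $\sigma$ so small that the intervals concerned lie in $I$. The case $\eps\ge e^{-M/64}$ then follows from \eqref{eq:log} and Theorem~\ref{thm:sharp}(b).

Let $\eps\le e^{-M/64}$ and $\theta=\eps^{1/(2M-1)}$. Theorem~\ref{thm:sharp}(a) with $\Delta=e^{-18}\sigma\sqrt M\,\theta$ gives the lower bound. Since $\Omega_k(\rho)\ge\rho^{2M-1}$ and $2\sqrt M\,64^M\le128^{2M-1}$, inequality \eqref{eq:main} gives $\min\{\delta/\sqrt M,1\}\le128\theta$. This is the upper bound if $128\theta<1$. Otherwise, \eqref{eq:log} gives $\delta\le8\pi\sqrt M\le1024\pi\sqrt M\,\theta$.

\section{Conclusion}

We have shown that source locations are stable under perturbations of the dual variable, uniformly over all certificates and sampling patterns, because a sum of $M$ Gaussians cannot be arbitrarily flat at height one. The resulting modulus is sharp in its exponent and in its dependence on the source configuration. Positive curvature improves it to a Lipschitz bound, on a ball whose radius is almost linear in the curvature.

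We have not optimised the absolute constants. The zero-counting argument is one-dimensional, and a natural next question is which additional assumptions would give uniform bounds for images.

\end{document}
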